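# Cryo-EM reconstruction of continuous heterogeneity at a nearly parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexible macromolecule is described by a probability distribution on a manifold of 3D conformations. In single-particle cryo-EM, each conformation is seen once, from an unknown direction and under heavy noise. Recovering the distribution involves Gaussian deconvolution, which for general manifolds has only logarithmic rates. We show that molecular manifolds escape this barrier, because their fine details move with the molecule. Our model is an unknown nonsmooth template carried by an unknown smooth family of deformations, of any dimension, with an unknown smooth density of conformations and poses. When the transfer function has a polynomial envelope, we recover the manifold and its distribution from $n$ images with error $n^{-1/2+\epsilon}$, at any fixed resolution and noise level, in polynomial time. The exponent $1/2$ is optimal, and the rate extends to Laplacian eigenvalues and spectral volumes. Our hypotheses hold for generic atomic models and for almost every template with a white-noise component. Conversely, no polynomial rate is possible from downsampled images, even with known poses.

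*Keywords:* single particle electron cryomicroscopy, heterogeneity, manifold deconvolution, method of moments, spectral volumes, convergence rates

## 1. Introduction

Many macromolecules work by changing shape. To understand such a molecule, one needs to know which conformations it adopts and how often. Single-particle electron cryomicroscopy (cryo-EM) samples this distribution by freezing many copies of the molecule and imaging each of them.

A single image is too noisy to reveal the exact conformation or orientation of its particle, and collecting more images does not make any one of them cleaner. This raises a basic question. At a fixed noise level, how accurately do $n$ images determine the manifold of conformations and the distribution on it?

### 1.1. Reconstruction from low-dimensional coordinates

When poses are known, the covariance of the 3D volumes can be estimated consistently [2, 3]. Moscovich, Halevi, Andén and Singer [1] use it to assign low-resolution coordinates to downsampled images. They then expand the full-resolution volumes in the eigenvectors of a graph Laplacian built from these coordinates. The coefficients are called *spectral volumes*. The coordinates are noisy, so the reconstruction bound of [1, Theorem 2] has a term that does not vanish as $n\to\infty$.

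RECOVAR [4] corrects the density of such coordinates by deconvolution. Other methods fit a deformation of a single template [5] or optimize directly over distributions [6]. The limits that noise places on distinguishing conformations are studied in [7].

### 1.2. Rates of convergence

Removing Gaussian noise from a distribution is severely ill-posed. The optimal rates are logarithmic in $n$ for densities of any finite smoothness [8] and for manifolds [9]. See [10, 11] for more recent work on noisy manifolds.

Faster rates are known under additional structure. The method of moments [12, 13, 14] treats finite-dimensional models of rigid molecules and their finite mixtures. A template under a random group action can be estimated at polynomial rates when the law of the group element is known and its Fourier coefficients decay polynomially [15, 16]. The law of a random shift can be estimated quickly when the noise per observation tends to zero [17]. None of these results covers an unknown manifold of nonrigid motions at fixed noise.

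### 1.3. Our contribution

We prove that the conformational distribution can be estimated almost as fast as a finite-dimensional parameter. The template, the motion, the manifold, the density and the poses are all unknown.

- If the density has $p$ derivatives, a polynomial-time estimator attains error $n^{-1/2+C/p}$ in both Hausdorff and Wasserstein distance (Theorem 1). The constant $C$ depends neither on $p$ nor on the noise level.
- The Laplacian eigenvalues and spectral volumes of the noise-free manifold can be estimated at the same rate (Corollary 1).
- After downsampling, the best possible error decays more slowly than every power of $n$ (Theorem 2).
- The hypotheses on the molecule hold generically in two standard models (Theorem 3).

To our knowledge, Theorem 1 is the first polynomial rate for nonparametric continuous heterogeneity at fixed noise. Together with Theorem 2, it shows that high frequencies are needed to learn even the *low-resolution* distribution efficiently.

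The proof rests on two facts. First, a filter matched to details of size $1/K$ responds strongly only to conformations within about $1/K$ of the one it matches. Polynomials of *bounded degree* in the image can therefore localize on the manifold at this scale. Second, because the details are transported smoothly, the image content below frequency $K$ has Laplacian bandwidth $O(K)$ on the manifold. The two scales agree, and this yields a Lipschitz stability estimate for moments of bounded degree (Lemma 5).

**Remark 1.** The multiscale structure of image manifolds with moving edges was studied in [18]. We borrow Hermite debiasing of moments (see [19]), localizing matrices [20], angular reconstitution [21], and the eigenfunction expansion of [1].

Section 2 defines the model. Sections 3 and 4 describe the estimator and its cost. Section 5 states the convergence theorems and Section 6 applies them to molecular models. All proofs are in the Appendix.

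*Table 1. List of symbols. Estimators carry a hat.*

| Name | Description |
|---|---|
| $M,\ d$ | Manifold of conformation parameters and its dimension |
| $f,\ \Phi_t,\ x_t$ | Template, deformation and molecular volume |
| $\rho,\ \nu$ | Density of (conformation, pose) and law of $x_t$ |
| $u,\ y_s,\ H_s$ | Clean image, observed image and transfer function |
| $N,\ K,\ K_1$ | Resolutions of the output, the fit and the initialization |
| $\beta,\ \mathcal B$ | Low-resolution image coordinates and their range |
| $\mathcal B_0,\ \tau$ | Reference manifold and nearest-point projection onto it |

## 2. Problem formulation

### 2.1. Forward model

Let $B$ be the closed unit ball of $\mathbb R^3$. The *template* $f$ is a real distribution supported in $B$, for example a sum of point atoms. Conformations are indexed by a smooth compact connected manifold $M$ without boundary, of dimension $d\ge1$. The *motion* is a smooth map $\Phi:M\times B\to B$. The volume $x_t$ is the push-forward of $f$ by $\Phi_t$. With square brackets denoting Fourier transforms,
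$$x_t[\xi]=\langle f,e^{-i\xi\cdot\Phi_t}\rangle,\qquad \xi\in\mathbb R^3. \tag{1}$$

By the Fourier slice theorem, the clean image in pose $R\in\mathrm{SO}(3)$ is $u_{t,R}[\kappa]=x_t[R^{-1}(\kappa,0)]$ for $\kappa\in\mathbb R^2$. The hidden pairs $(t_s,R_s)$ are i.i.d. with density $\rho$ relative to normalized volume on $M\times \mathrm{SO}(3)$. Pose and conformation may be dependent. We observe the Fourier coefficients of images on $[-\pi,\pi]^2$,
$$y_s[k]=H_s[k]\,u_{t_s,R_s}[k]+\varepsilon_s[k],\qquad k\in\mathbb Z^2,\quad s=1,\dots,n. \tag{2}$$

The *real coordinates* of an image are its value at $k=0$ and its real and imaginary parts at one frequency from each pair $\pm k$. In these coordinates the noise is i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known and fixed. The transfer functions $H_s$ include the contrast transfer function (CTF) and the atomic form factor. They are observed, i.i.d., real, even and bounded by $1$. The noise, the transfer functions and the hidden pairs are mutually independent.

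### 2.2. Inverse problem

We wish to estimate the law $\nu$ of $x_t$. Since poses are unknown, volumes are compared up to rotation and reflection. With $(Qx)[\xi]=x[Q^{-1}\xi]$, put
$$\|x\|_N=\sup_{|\xi|\le N}|x[\xi]|,\qquad \operatorname{dist}_N(x,x')=\inf_{Q\in \mathrm O(3)}\|x-Qx'\|_N .$$
The loss $\operatorname{Err}_N(\hat\nu,\nu)$ is the $1$-Wasserstein distance between $\hat\nu$ and $\nu$ plus the Hausdorff distance between their supports, both for $\operatorname{dist}_N$. A small loss means that every conformation is found, none is invented, and the populations are correct.

## 3. Methods

The estimator is given $d$, $\sigma$, a working resolution $K$, and two integers $q\ge1$ and $L\ge2$ that quantify the assumptions of Section 5. Throughout, $c$ and $C$ denote positive constants depending only on $d,q,L$. The same holds for the tuning constants $m_1,m_2,C_1,\eta,\Lambda$, which are fixed in the Appendix.

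Define the *signature* of a central line and the low-resolution coordinates of an image by
$$S(t,\omega)=(x_t[j\omega])_{j=1}^q\quad(\omega\in S^2),\qquad \beta(u)=(u[je_1],u[je_2])_{j=1}^q\in\mathbb R^{4q}. \tag{3}$$
Under our assumptions, the coordinates of the clean images form a manifold $\mathcal B$ of dimension $d+3$. It has reach at least $c$ and lies in a ball of radius $C$.

### 3.1. Moments of the clean images

Consider a monomial $\prod_j u_j^{a_j}$ in the real coordinates of frequency at most $K$. We estimate its mean by averaging
$$\prod_j (\sigma/H_{s,j})^{a_j}\,\mathrm{He}_{a_j}(y_{s,j}/\sigma)$$
over the images with $|H_{s,j}|\ge K^{-L}$ at all frequencies involved. Here $\mathrm{He}_a$ is the probabilists' Hermite polynomial. By linearity, this defines an estimate $\hat{\mathbb E}[P]$ of $\mathbb E[P(u)]$ for every polynomial $P$.

### 3.2. A coarse estimate of the image manifold

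This step works at the higher resolution $K_1=K^{C_1}$. Let $F(u)$ be the vector of all monomials of degree at most $m_1$ in the coordinates of frequency at most $K_1$. For each grid point $w\in K_1^{-1}\mathbb Z^{4q}$ with $|w|\le C$, form the matrix
$$\hat{\mathbb E}\big[(K_1^{-1}-|\beta(u)-w|^2)\,F(u)F(u)^{\mathrm T}\big]. \tag{4}$$
Accept $w$ if the top eigenvalue is at least $n^{-1/4}$. A unit top eigenvector then gives the coefficients of a polynomial $P_w$, and we set
$$\hat u_w=\hat{\mathbb E}[P_w^2\,u]\,/\,\hat{\mathbb E}[P_w^2].$$
This is a class average whose weights have been corrected for noise.

### 3.3. Manifold spectral representation

Consider all smooth compact connected $(d+3)$-manifolds without boundary in $\mathbb R^{4q}$ that satisfy the above bounds on reach and radius. Fix a finite subfamily that is $\eta$-dense in Hausdorff distance. It exists because the compact subsets of a ball form a totally bounded space, and it does not depend on $n$.

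Let $\mathcal B_0$ be the member closest to $\{\beta(\hat u_w)\}$. Write $\tau$ for the nearest-point projection onto $\mathcal B_0$, and $\Pi_z$ for the orthogonal projection onto its tangent space at $z$. We will see that each $z\in\mathcal B_0$ corresponds to exactly one clean image $U(z)$ with $\tau\beta(U(z))=z$. Let $\varrho$ be the density of $z$.

Let $E_K$ be the span of the orthonormal Laplace eigenfunctions $\psi^{(0)},\dots,\psi^{(r-1)}$ of $\mathcal B_0$ with eigenvalues at most $(\Lambda K)^2$. We approximate $U$, at frequencies up to $K$, and $\varrho$ by expansions
$$V(z)=\sum_{\ell<r}V^{(\ell)}\psi^{(\ell)}(z),\qquad \gamma(z)=\sum_{\ell<r}\gamma^{(\ell)}\psi^{(\ell)}(z). \tag{5}$$

Let $Z$ be a maximal $K^{-2}$-separated subset of the points $z_w=\tau\beta(\hat u_w)$. The residual vector $\mathcal R(V,\gamma)$ has the entries
$$\int_{\mathcal B_0} P(V(z))\gamma(z)\,dz-\hat{\mathbb E}[P]\qquad\text{and}\qquad \Pi_z\big(\beta(V(z))-z\big). \tag{6}$$
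In the first group, $P$ ranges over the monomials of degree at most $m_2$. In the second, which fixes the parametrization, $z$ ranges over $Z$.

We initialize $V$ by a least-squares fit to the pairs $(z_w,\hat u_w)$ with $z_w\in Z$, and then $\gamma$ by minimizing $|\mathcal R(V,\cdot)|$. We take $\lceil\log_2 n\rceil$ Gauss–Newton steps on $\mathcal R$ and call the result $(\hat U,\hat\varrho)$.

### 3.4. Tomographic reconstruction

Clean images are supported in the unit disk. Expanding a smooth cutoff of $e^{-i\kappa\cdot v}$ in a Fourier series therefore gives
$$u[\kappa]=\sum_{k\in\mathbb Z^2} \iota(\kappa-k)\,u[k]$$
for a fixed Schwartz function $\iota$. We truncate this sum to $|k|\le K$ to define $\hat U(z)[\kappa]$ for $|\kappa|\le K/2$. For a unit vector $a\in\mathbb R^2$, put $\hat S(z,a)=(\hat U(z)[ja])_{j=1}^q$.

Let $Y$ be an $n^{-1/2}$-net of $\mathcal B_0$. For each $z_0\in Y$, choose $z_1,z_2\in Y$ minimizing
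$$|\hat S(z_1,e_1)-\hat S(z_0,e_1)|+|\hat S(z_2,e_1)-\hat S(z_0,e_2)|+|\hat S(z_1,e_2)-\hat S(z_2,e_2)|. \tag{7}$$
This finds three perpendicular views of one conformation. Given $\xi=(\xi',\xi_3)$, write $\xi'=|\xi'|a$ and choose $z\in Y$ minimizing
$$|\hat S(z,e_1)-\hat S(z_0,a)|+|\hat S(z,e_2)-\hat S(z_1,e_2)|. \tag{8}$$
Set $\hat x_{z_0}[\xi]=\hat U(z)[(|\xi'|,\xi_3)]$. The estimate $\hat\nu$ gives $\hat x_{z_0}$ a weight proportional to the integral of $\hat\varrho$ over the Voronoi cell of $z_0$.

## 4. Algorithms and computational complexity

The degrees $m_1,m_2$ do not grow with $n$. Hence there are at most $K^C$ moments, and one pass over the images computes them in $nK^C$ operations. The eigenvalue problems (4) and the least-squares problems of Section 3.3 have size at most $K^C$. The searches (7) and (8) run over a net of polynomial size.

Every weight of $\hat\nu$, and every Fourier coefficient of its volumes, is therefore computed in polynomially many arithmetic operations. In this count we treat the data-independent quantities attached to the reference manifolds as precomputed. These are their projections, nets, eigenfunctions, and integrals of products of eigenfunctions.

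## 5. Theory

### 5.1. Warmup: one atom on a circle

Suppose we observe a point mass at a random angle $t$, without projection, so that $u[j]=e^{-ijt}$. The $j$th Fourier coefficient of the density of $t$ is the first moment $\mathbb E\,u[j]$. If $H[j]$ decays polynomially, the cost of estimating it is polynomial in $j$.

If we keep only the frequency $1$, the same coefficient becomes the $j$th moment $\mathbb E\,u[1]^j$. The variance of its unbiased estimator grows factorially in $j$. High frequencies thus take the place of high degrees. Our task is to exploit this when neither the template nor the motion is known.

### 5.2. Convergence of the reconstructed distribution

**Assumption 1.** The manifold $M\subset\mathbb R^L$ lies in the ball of radius $L$ and has reach at least $1/L$. The map $\Phi$ is the restriction of a smooth map on $\mathbb R^L\times\mathbb R^3$ with $C^4$ norm at most $L$. The template satisfies $|\langle f,g\rangle|\le L\|g\|_{C^2(B)}$. The density is of class $C^p$, and $1/L\le\rho\le L$.

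**Assumption 2.** As $K\to\infty$, $\ \max_{|k|\le K}\Pr\big(|H_s[k]|<K^{-L}\big)\to0$.

This allows an envelope with any polynomial decay, so the images may have finite energy. It also allows CTF zeros that move with the defocus.

**Assumption 3.** For all $(t,\omega)$ and $(t',\omega')$ in $M\times S^2$,
$$|S(t,\omega)-S(t',\omega')|\ge L^{-1}\big(|t-t'|+|\omega-\omega'|\big).$$

In words, a noise-free low-resolution central line identifies its conformation and direction. This is a common-line version of the premise of [1] that low-resolution coordinates preserve the manifold.

**Assumption 4.** For every large integer $K$ and every $(t_0,\omega_0)$, there are at most $L$ filters
$$g_i(t,\omega)=\sum_{|j|\le K}c_{ij}\,x_t[j\omega],\qquad c_{i,-j}=\overline{c_{ij}},\quad |c_{ij}|\le K^L,\quad |g_i|\le L,$$
whose product $g$ satisfies
$$g(t_0,\omega_0)\ge1-K^{-1/4},\qquad |g(t,\omega)|\le\min\Big\{1,\ L\big(K|t-t_0|+K|\omega-\omega_0|\big)^{-1/4}\Big\}. \tag{9}$$

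This says that fine details decorrelate as the molecule moves. The filters appear only in the analysis and are not known to the estimator.

In what follows, the threshold implicit in "large" may depend on $(M,f,\Phi)$, on $\sigma$, on the law of $H_s$, on $p$, and on an upper bound for $\|\rho\|_{C^p}$.

**Theorem 1 (Nearly parametric convergence).** *Under Assumptions 1–4 there are $c,C>0$, depending only on $d,q,L$, with the following property. If $n$ is large and $n^{1/p}\le K\le n^c$, then with probability at least $1-2/K$,*
$$\operatorname{Err}_N(\hat\nu,\nu)\le K^C n^{-1/2}\qquad\text{for all }1\le N\le K/2. \tag{10}$$

For $p>1/c$, the choice $K=\lceil n^{1/p}\rceil$ gives the rate $n^{-1/2+C/p}$. For smooth $\rho$ this is $n^{-1/2+\epsilon}$ for every $\epsilon>0$. The theorem also gives consistency at a resolution that grows as a power of $n$.

**Remark 2.** The exponent $1/2$ is optimal. For a fixed smooth function $g$ of mean zero, the densities $1\pm n^{-1/2}g(t)$ cannot be reliably distinguished even when the $t_s$ are observed.

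### 5.3. Convergence of the spectral volumes

Fix $N\ge q$. By Assumption 3, the arrays $(x_t[\xi])_{\xi\in\mathbb Z^3,\,|\xi|\le N}$ form a Euclidean submanifold $\mathcal M$, which carries $\nu$. Consider the weighted Laplacian with Dirichlet form $\int|\nabla\phi|^2d\nu$. Let $\lambda_\ell$ be its eigenvalues and $\phi^{(\ell)}$ its eigenfunctions, normalized in $L^2(\nu)$. The noise-free spectral volumes are
$$\alpha^{(\ell)}=\int_{\mathcal M}\phi^{(\ell)}(x)\,x\,d\nu(x).$$

They average different conformations, so they require a convention for aligning them. A *frame rule* is a map $\mathcal A$ from volumes to $\mathrm O(3)$ such that
$$|\mathcal A(x)-Q|\le L\|x-Qx_t\|_N\qquad\text{for all }x,t,Q.$$
An example is alignment to a reference map when the best fit is unique and nondegenerate.

**Corollary 1.** *Let Assumptions 1–4 hold with $p>1/c$. Suppose that a frame rule is given. Suppose also that bounds are given on the radius and reach of $\mathcal M$, and on the $C^p$ norms of its nearest-point projection and log-density. Then each $\lambda_\ell$ can be estimated with error $O_{\mathrm P}(n^{-1/2+C/p})$. If $\lambda_\ell$ is simple, the same holds for $\alpha^{(\ell)}$, up to sign.*

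The proof uses one further fitting step, for which we make no claim about running time.

### 5.4. Downsampled images

Downsampling amounts to setting $H_s[k]=0$ beyond a fixed frequency. The next theorem covers this case and Gaussian envelopes too. It shows that Assumption 2 cannot be dropped.

**Theorem 2 (No polynomial rate without high frequencies).** *Fix any molecule satisfying Assumptions 1 and 3, any $p\ge1$ and any $N\ge q$. Suppose that $|H_s[k]|\le B_1e^{-B_2|k|^2}$ for constants $B_1,B_2>0$. For large $n$ there are two densities $\rho_\pm$, with $\|\rho_\pm-1\|_{C^p}\to0$, such that every estimator satisfies*
$$\operatorname{Err}_N(\hat\nu,\nu)\ge\exp\big(-C'(\log n)^{3/4}\big)$$
*with probability at least $1/3$ under one of them. Here $C'$ is independent of $n$. This holds even if $M$, $f$, $\Phi$ and all poses are known.*

## 6. Results for two molecular models

The first model adds white noise to a template. This is the Gaussian idealization of Wilson statistics, the flat spectrum produced by many randomly placed atoms [22]. The second model is a finite set of atoms.

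**Theorem 3.** *In each of the following cases, the template bound of Assumption 1 and Assumptions 3 and 4 hold for some $q$ and $L$.*

*(a) Let $f=f_0+\chi W$, where $f_0$ is any finite signed measure on $B$, $W$ is Gaussian white noise, and $\chi$ is smooth with compact support in the open ball. Put $\Omega=\{\chi\ne0\}$. Suppose that $D\Phi_t$ is invertible on $\Omega$, and that $(t,\omega)\mapsto\omega\cdot\Phi_t|_\Omega$ is injective with injective differential. Then the conclusion holds almost surely.*

*(b) Let $f=\sum_{i=1}^J c_i\delta_{v_i}$, with distinct $v_i$, nonzero $c_i$ and $J\ge6d+13$. Take any smooth trajectories $\Phi_t(v_i)$ in the open ball and add a small affine function of $t$ to each. Then the conclusion holds for Lebesgue-almost every choice of these functions.*

In (a), the amplitude $\chi$ may be arbitrarily small. The condition on the motion allows a fixed core, meaning an open part of $\Omega$ on which $\Phi_t$ is the identity. The core determines $\omega$. The condition then holds once $2d+3$ further points move generically, because each imposes one equation on the $(2d+2)$-dimensional set of triples $(t,t',\omega)$.

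## 7. Conclusion

Noise limits what can be learned about an individual particle, but it need not impose a logarithmic rate on the ensemble. When fine details are transported smoothly, moments of bounded degree determine the conformations, their populations and their spectral geometry at a nearly parametric rate.

These results are asymptotic. The degrees produced by the proof are large, and we do not claim that the estimator is practical. We assume centered images and a manifold without boundary. Assumption 3 excludes symmetric molecules and some special motions, such as the rotation of one domain about a fixed axis.

For a real instrument, Theorems 1 and 2 suggest that the gain depends on the width of the band in which the envelope decays slowly. Quantifying this, and finding the smallest sufficient degree, remain open.

## Appendix A. Proofs

Constants written $C_m$ may also depend on a degree $m$. For images we put $\|u\|_K=\max_{k\in\mathbb Z^2,\,|k|\le K}|u[k]|$.

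### A.1. Preliminaries

By (1) and Assumption 1, for $N\ge1$ and $|\xi|,|\xi'|\le N$,
$$|x_t[\xi]|\le CN^2,\qquad |x_t[\xi]-x_{t'}[\xi']|\le CN^2\big(N|t-t'|+|\xi-\xi'|\big). \tag{A.1}$$

We have $\beta(u_{t,R})=(S(t,R^{-1}e_1),S(t,R^{-1}e_2))$. This map of $(t,R)$ is bi-Lipschitz by Assumption 3, and its $C^2$ norm is at most $C$. A compact submanifold has reach at least $a$ if and only if $\operatorname{dist}(b'-b,T_b)\le|b'-b|^2/2a$ for all of its points $b,b'$, where $T_b$ is the tangent space [23, Theorem 4.18]. Taylor's formula therefore shows that $\mathcal B$ has reach at least $c$.

It also follows that a ball of radius $h\le1$ centered on $\mathcal B$ has probability at least $ch^{d+3}$. By (A.1), clean images satisfy
$$\|u-u'\|_K\le CK^3|\beta(u)-\beta(u')|.$$

Given a clean image $u_0$, apply Assumption 4 to each of its two coordinate axes and multiply the results. This gives a polynomial $G$, which we call the *detector* of $u_0$ at resolution $K$. It is a product of at most $2L$ linear functionals. These are bounded by $L$ on clean images and have coefficients at most $K^C$. For every clean image $u$,
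$$G(u_0)\ge1-2K^{-1/4},\qquad |G(u)|\le\min\big\{1,\ C_G(K|\beta(u)-\beta(u_0)|)^{-1/4}\big\}, \tag{A.2}$$
where $1\le C_G\le C$.

**Lemma 1.** *Fix $m$, and let $K\le n$ be large. With probability at least $1-1/K$, every monomial $P$ of degree at most $m$ and frequency at most $K$ satisfies $|\hat{\mathbb E}[P]-\mathbb E[P]|\le K^{C_m}n^{-1/2}$.*

*Proof.* By Assumption 2, each image is used for $P$ with probability at least $3/4$. So at least $n/2$ images are used, except with probability $e^{-n/8}$. We have $\mathbb E[\sigma^a\mathrm{He}_a(y/\sigma)]=\mu^a$ for $y\sim\mathcal N(\mu,\sigma^2)$. Given the $H_s$, the summands are therefore independent and unbiased, with second moments at most $K^{C_m}$. Apply Chebyshev's inequality and a union bound over the at most $K^{C_m}$ monomials. ∎

### A.2. The coarse estimate

**Lemma 2.** *There are constants $m_1$ and $c_1$ with the following property. Let $q\le K\le K_1\le n^{c_1}$, with $K_1$ large. With probability at least $1-1/K_1$, the Hausdorff distance in $\|\cdot\|_K$ between $\{\hat u_w\}$ and the set of clean images is at most $\delta_1:=CK^3K_1^{-1/2}$.*

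*Proof.* Write $a_w=K_1^{-1}-|\beta-w|^2$. Apply Lemma 1 at resolution $K_1$ with degree $2m_1+2$. For small $c_1$, each matrix (4) is within $n^{-1/4}/2$ of its population value in operator norm.

*Every accepted point gives an almost clean image.* If $w$ is accepted, then $\mathbb E[a_wP_w^2]\ge n^{-1/4}/2$, and hence $\mathbb E[P_w^2]\ge n^{-1/4}/2$. Reweight the law of $u$ by $P_w^2$. Under the new law, the mean of $|\beta-w|^2$ is at most $K_1^{-1}$.

Let $u_w$ be a clean image whose coordinates are closest to $w$. Then $|\beta-\beta(u_w)|\le2|\beta-w|$, so the reweighted mean of $u$ is within $CK^3K_1^{-1/2}$ of $u_w$. The ratio $\hat u_w$ differs from this mean by at most $K_1^Cn^{-1/4}\le K_1^{-1/2}$.

*Every clean image is found.* Let $G$ be the detector of $u_0$ at resolution $K_1$, and let $w$ be the grid point nearest to $\beta(u_0)$. On clean images, $G$ is $K_1^C$-Lipschitz as a function of $\beta$. So $G\ge1/2$ and $a_w\ge1/(2K_1)$ on a set of probability at least $K_1^{-C}$.

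Where $a_w<0$ we have $|\beta-\beta(u_0)|\ge K_1^{-1/2}/2$, and thus $|G|\le CK_1^{-1/8}$. Therefore
$$\mathbb E[a_wG^{2m}]\ge4^{-m}K_1^{-C}-C\big(CK_1^{-1/8}\big)^{2m},$$
with $C$ independent of $m$. Fix $m$ so large that the first term dominates, and put $m_1=2Lm$.

The coefficient vector of $G^m$ has norm at most $K_1^C$. So the population matrix has an eigenvalue of at least $K_1^{-C}$, which exceeds $2n^{-1/4}$ when $c_1$ is small. Thus $w$ is accepted. Finally, $|\beta(u_w)-\beta(u_0)|\le C/K_1$, so the first part shows that $\hat u_w$ is within $\delta_1$ of $u_0$. ∎

**Lemma 3.** *Let $\mathcal B$ and $\mathcal B_0$ be smooth compact connected submanifolds without boundary, of equal dimension, with reach at least $c$ and radius at most $C$. If their Hausdorff distance is at most $2\eta$ and $\eta$ is a small constant, then $\tau:\mathcal B\to\mathcal B_0$ is a diffeomorphism. It and its inverse are $C$-Lipschitz.*

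*Proof.* Points of $\mathcal B$ within distance $h$ of $b\in\mathcal B$ lie within $C(h^2+\eta)$ of the affine tangent space of $\mathcal B_0$ at $\tau b$. Taking $h=\sqrt\eta$ shows that the tangent spaces at $b$ and $\tau b$ make an angle of at most $C\sqrt\eta$. Since $D\tau(b)=\Pi_{\tau b}+O(\eta)$, the restriction of $\tau$ is a local diffeomorphism whose differential has a bounded inverse.

If $\tau b=\tau b'$, the chord $b-b'$ is normal to $\mathcal B_0$. It has length at most $4\eta$, so it is also nearly tangent to $\mathcal B$, and it must vanish. The image of $\mathcal B$ is open and closed, so it equals $\mathcal B_0$. The Lipschitz bounds follow because geodesic and Euclidean distances are comparable on both manifolds. ∎

This fixes $\eta$, and with it the finite family of reference manifolds. Constants attached to these manifolds now depend only on $d,q,L$.

In the next subsection, $\mathcal B_0$ is any reference manifold within $2\eta$ of $\mathcal B$. The parameters $(t(z),R(z))$ of $U(z)$ are then smooth and bi-Lipschitz in $z$, and $c\le\varrho\le C$.

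### A.3. Stability

**Lemma 4.** *For a suitable constant $\Lambda$, the following hold.*

*(a) Every $g\in E_K$ satisfies $\|\nabla^jg\|_\infty\le CK^j\|g\|_\infty$ for $j\le3$.*

*(b) Let $U^*$ and $\varrho^*$ be the orthogonal projections of $U$ and $\varrho$ onto $E_K$. Uniformly in $|k|\le K$, the norm $\|U[k]-U^*[k]\|_{C^3}$ decays faster than every power of $K$. If $p\ge C$ and $K$ is large, then $\|\varrho-\varrho^*\|_\infty\le K^{C-p}$.*

*Proof.* Part (a) is Bernstein's inequality. Let $\Delta\ge0$ be the Laplacian of $\mathcal B_0$, and let $\chi_0\in C_c^\infty(\mathbb R)$ equal $1$ on $[0,\Lambda^2]$. The operator $\chi_0(\Delta/K^2)$ fixes $g$. It is a semiclassical pseudodifferential operator of order $-\infty$ [24, Section 14.3]. Hence the $j$th derivatives of its kernel are at most $CK^{d+3+j}(1+K|z-z'|)^{-d-4}$. Integrating gives (a).

For (b), write
$$U(z)[k]=\langle f,e^{-i\vartheta(z,\cdot)}\rangle,\qquad \vartheta(z,v)=(k,0)\cdot R(z)\Phi_{t(z)}(v).$$
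We have $|\nabla_z\vartheta|\le CK$, and we choose $\Lambda$ so that this is at most $\Lambda K/2$. Every derivative of $\vartheta$ is $O(K)$.

Let $\Delta\psi=\lambda^2\psi$, with $\lambda>\Lambda K$ and $\|\psi\|_2=1$. Given an amplitude $a(z)$, put $b=a/(|\nabla\vartheta|^2-\lambda^2)$. The identity $\int\psi\,(\Delta-\lambda^2)(be^{-i\vartheta})=0$ reads
$$\int\psi\,a\,e^{-i\vartheta}=-\int\psi\,\big(\Delta b+2i\nabla\vartheta\cdot\nabla b-ib\,\Delta\vartheta\big)e^{-i\vartheta}.$$
The new amplitude has $C^j$ norm $O(\lambda^{-1}\|a\|_{C^{j+2}})$. By iteration, the integral decays faster than every power of $\lambda$.

Pairing with $f$ requires at most two derivatives in $v$, which produce amplitudes whose derivatives are all $O(K^2)$. So $\int U[k]\psi$ also decays faster than every power of $\lambda$. The number of eigenfunctions and their $C^3$ norms grow polynomially in $\lambda$, and summing proves the claim for $U$. For $\varrho$, move $\lfloor p/2\rfloor$ Laplacians onto $\varrho$ and sum in the same way. ∎

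Let $\mathcal L$ be the derivative of the expressions (6) at the true pair $(U,\varrho)$. The next lemma is the main step.

**Lemma 5.** *There is a constant $m_2$ with the following property. If $K$ is large and $Z$ is $2K^{-2}$-dense in $\mathcal B_0$, then every pair $(V,\gamma)$ of the form (5) satisfies*
$$\sup_z\|V(z)\|_K+\|\gamma\|_\infty\le K^C\,|\mathcal L(V,\gamma)|.$$

*Proof.* Put $e=|\mathcal L(V,\gamma)|$. We will use polynomials $P$ of degree at most $Cm$ with coefficients at most $K^{C_m}$. The integer $m\ge d+7$ is chosen at the end, and constants written $c$ or $C$ are independent of it. If $m_2$ is at least the degree of $P$, then
$$\Big|\int\big(DP(U)[V]\,\varrho+P(U)\,\gamma\big)\,dz\Big|\le K^{C_m}e. \tag{A.3}$$

*Step 1: normalization.* Let $\mathcal F$ consist of the following linear functionals on images:

- all factors of all detectors at resolution $K$;
- the real coordinates of frequency at most $K$, multiplied by $K^{-2}$;
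- the functionals $K\langle a,\beta\rangle$ with $|a|=1$.

For every $\ell\in\mathcal F$ we have
$$\|\nabla^j\ell(U)\|_\infty\le CK^j,\qquad j=1,2,3. \tag{A.4}$$
For the first two kinds, $\ell(U)$ is bounded by $C$, and (A.4) follows from Lemma 4. For the third kind, the case $j=1$ follows from Lemma 3. The cases $j=2,3$ hold for large $K$ because $\beta(U(z))$ is a fixed smooth map.

Set
$$A_1=\sup_{\ell\in\mathcal F}\|\ell(V)\|_\infty,\qquad A_2=\|\gamma\|_\infty .$$
It suffices to bound these two finite quantities.

Fix $z_0\in\mathcal B_0$. Write $b(z)=\beta(U(z))$, $b_0=b(z_0)$ and $\zeta(z)=K|b(z)-b_0|$. Then $\zeta$ is comparable to $K|z-z_0|$, and Lemma 4(a) gives
$$|\ell(V(z))-\ell(V(z_0))|\le C\zeta A_1,\qquad |\gamma(z)-\gamma(z_0)|\le C\zeta A_2. \tag{A.5}$$

*Step 2: a peaked polynomial.* Let $G$ be the detector of $U(z_0)$, let $\zeta_0=(2C_G)^4$, and put
$$T(u)=\big(1-K^2|\beta(u)-b_0|^2/\zeta_0^2\big)\,G(u)^{16}.$$
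We use (A.2) separately for $\zeta\le\zeta_0$ and for $\zeta>\zeta_0$, together with $|DG(U)[V]|\le CA_1$. This gives
$$|T(U)|\le(1+\zeta^2/\zeta_0^2)^{-1},\qquad |DT(U)[V]|\le C(1+\zeta^2)|G(U)|^{15}A_1\le CA_1. \tag{A.6}$$

The function $1-G(U(z))$ is nonnegative and is at most $2K^{-1/4}$ at $z_0$. By (A.4), its Hessian is at most $CK^2$. A nonnegative function $g$ on $\mathbb R$ satisfies
$$g(h)\le g(h)+g(-h)\le2g(0)+h^2\|g''\|_\infty.$$
Applying this along geodesics through $z_0$ gives $1-G(U)\le4K^{-1/4}+C\zeta^2$.

Hence $T(U)^{2m}\ge1/2$ wherever $\zeta\le c/\sqrt m$, once $K$ is large in terms of $m$. It follows that
$$I:=\int T(U)^{2m}dz\ge c\,(K\sqrt m)^{-d-3}.$$

The set $\{\sqrt m\,\zeta\le a\}$ has volume at most $Ca^{d+3}(K\sqrt m)^{-d-3}$. Since $m\ge d+7$, (A.6) gives $|T(U)|^{2m-1}\le C(1+m\zeta^2)^{-d-7}$. Summing over dyadic values of $a$, we obtain
$$\int|T(U)|^{2m-1}\zeta^j\,dz\le C\,m^{-j/2}I,\qquad 0\le j\le3. \tag{A.7}$$

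*Step 3: the density.* Use $P=T^{2m}$ in (A.3). By (A.6) and (A.7), the term containing $V$ is at most $CmA_1I$. By (A.5) and (A.7), the other term equals $\gamma(z_0)I+O(m^{-1/2}A_2I)$. Dividing by $I$ and taking the supremum over $z_0$ gives
$$A_2\le Cm^{-1/2}A_2+CmA_1+K^{C_m}e. \tag{A.8}$$

*Step 4: the images.* Fix $\ell\in\mathcal F$. Define $g=\ell\circ U\circ\tau$ on a tubular neighborhood of $\mathcal B_0$, and let $\Theta$ be its second-order Taylor polynomial at $b_0$. At $b=b(z)$ we have
$$|g(b)-\Theta(b)|\le C\zeta^3,\qquad |\nabla g(b)-\nabla\Theta(b)|\le CK\zeta^2.$$
For $|b-b_0|\le c$, this is Taylor's theorem with (A.4). Otherwise $\zeta\ge1$, and it follows by bounding $g-g(b_0)$, $\Theta-g(b_0)$ and their gradients separately.

Put $Q(u)=\ell(u)-\Theta(\beta(u))$. Then $|Q(U)|\le C\zeta^3$. Since $|\beta(V)|\le A_1/K$,
$$DQ(U)[V]=\ell(V)-\nabla g(b)\cdot\beta(V)+O(\zeta^2A_1).$$

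The function $g$ is constant along the normal fibers of $\mathcal B_0$. So the middle term is at most $CK|\Pi_z\beta(V(z))|$. The vector $\Pi_z\beta(V(z))$ has norm at most $e$ on $Z$, and it is $CA_1$-Lipschitz by Lemma 4(a). Together with (A.5), this gives
$$DQ(U)[V]=\ell(V(z_0))+O\big((\zeta+\zeta^2+K^{-1})A_1+Ke\big).$$

Now use $P=T^{2m}Q$ in (A.3). By (A.6) and (A.7), for $K\ge m$ the three resulting terms satisfy
$$\int T^{2m}\,DQ[V]\,\varrho=\ell(V(z_0))\int T^{2m}\varrho+O\big((m^{-1/2}A_1+Ke)I\big),$$
$$\Big|\int2m\,T^{2m-1}DT[V]\,Q\,\varrho\Big|\le Cm\cdot m^{-3/2}A_1I,$$
$$\Big|\int T^{2m}Q\,\gamma\Big|\le Cm^{-3/2}A_2I.$$
Since $\int T^{2m}\varrho\ge cI$, taking the supremum over $\ell$ and $z_0$ gives
$$A_1\le Cm^{-1/2}A_1+Cm^{-3/2}A_2+K^{C_m}e. \tag{A.9}$$

*Step 5: absorption.* For large $m$, (A.8) gives $A_2\le CmA_1+K^{C_m}e$. Substituting this into (A.9) gives $A_1\le Cm^{-1/2}A_1+K^{C_m}e$. Fix $m$ with $Cm^{-1/2}\le1/2$. Then $A_1+A_2\le K^Ce$. This choice of $m$, and hence of $m_2$, depends only on $d,q,L$. ∎

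### A.4. Proof of Theorem 1

Work on the events of Lemmas 1 and 2, which have joint probability at least $1-2/K$. We will choose the integer $C_1$ large and then $c$ small. No exponent in Steps 1 and 2 depends on these choices.

For large $C_1$, Lemma 2 shows that $\mathcal B_0$ is within $2\eta$ of $\mathcal B$, and that the points $z_w$ are $C\delta_1$-dense in $\mathcal B_0$. So $Z$ is $2K^{-2}$-dense, and it has at most $K^C$ points.

*Step 1: local convergence.* Identify a pair of the form (5) with its coefficient vector $\theta$. The Euclidean norm of $\theta$ and the sup norm of the pair agree up to factors $K^C$.

Let $\theta^*=(U^*,\varrho^*)$. Since $K^{-p}\le1/n$, Lemma 4 shows that this pair is within $K^C/n$ of $(U,\varrho)$. The expressions (6) vanish at $(U,\varrho)$ when the moments are exact. Lemma 1 therefore gives $|\mathcal R(\theta^*)|\le K^Cn^{-1/2}$.

Within distance $1$ of $\theta^*$, the first two derivatives of $\mathcal R$ are at most $K^C$. Moreover, $\|D\mathcal R(\theta^*)-\mathcal L\|\le K^C/n$. By Lemma 5, there is a constant $C_0\ge1$ such that on the ball $|\theta-\theta^*|\le K^{-3C_0}$,
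$$\sigma_{\min}(D\mathcal R(\theta))\ge K^{-C_0},\qquad \|D^2\mathcal R(\theta)\|\le K^{C_0}.$$

A Gauss–Newton step $\theta^+=\theta-D\mathcal R(\theta)^\dagger\mathcal R(\theta)$ from this ball satisfies
$$|\theta^+-\theta^*|\le K^{C_0}\big(|\mathcal R(\theta^*)|+K^{C_0}|\theta-\theta^*|^2\big)\le K^Cn^{-1/2}+\tfrac12|\theta-\theta^*|.$$
For small $c$ the ball is invariant. So if the iteration starts in it, then
$$\sup_z\|\hat U(z)-U(z)\|_K+\|\hat\varrho-\varrho\|_\infty\le K^Cn^{-1/2}. \tag{A.10}$$

*Step 2: initialization.* Each $\hat u_w$ is within $\delta_1$ of some $U(z)$. Then $|z_w-z|\le C\delta_1$, so $\|\hat u_w-U(z_w)\|_K\le CK^3\delta_1$. The least-squares fit $V_0$ is thus within $K^C\delta_1$ of $U^*$ on $Z$. By Lemma 4(a), the same bound holds everywhere up to a factor $2$.

For large $C_1$, the pair $(V_0,\varrho^*)$ therefore lies in the ball. The map $\mathcal R(V_0,\cdot)$ is affine, and its linear part consists of columns of $D\mathcal R(V_0,\varrho^*)$. Hence the initial density $\gamma_0$ satisfies
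$$|\gamma_0-\varrho^*|\le2K^{C_0}|\mathcal R(V_0,\varrho^*)|\le K^C(\delta_1+n^{-1/2}).$$
Since $\delta_1=CK^{3-C_1/2}$, the initial point lies in the ball when $C_1$ is large and $c\le c_1/C_1$ is small. This proves (A.10).

*Step 3: volumes.* For $|\kappa|\le K/2$, the truncation error in Section 3.4 decays faster than every power of $K$. So $\hat U(z)[\kappa]$ has error at most $\delta:=K^Cn^{-1/2}$. Enlarging $C$, we may also assume that moving $z$ to the nearest point of $Y$ changes $U(z)[\kappa]$ by at most $\delta$.

Write $\omega(z,a)=R(z)^{-1}(a,0)$, so that $\hat S(z,a)=S(t(z),\omega(z,a))+O(\delta)$. Fix $z_0\in Y$, and let $t_0=t(z_0)$ and $\omega_i=R(z_0)^{-1}e_i$.

The images of $x_{t_0}$ with axes $(\omega_1,\omega_3)$ and $(\omega_2,\omega_3)$ solve the noise-free version of (7) exactly. Hence the minimum in (7) is $O(\delta)$. By Assumption 3, the minimizers satisfy, up to errors $O(\delta)$,
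$$t(z_1)=t(z_2)=t_0,\qquad \omega(z_1,e_1)=\omega_1,\qquad \omega(z_2,e_1)=\omega_2,\qquad \omega(z_1,e_2)=\omega(z_2,e_2).$$
The last vector is thus orthogonal to both $\omega_1$ and $\omega_2$ up to $O(\delta)$. It equals $\pm\omega_3+O(\delta)$, with a sign that does not depend on $\xi$.

In the same way, the minimum in (8) is $O(\delta)$. Up to $O(\delta)$, its minimizer has conformation $t_0$ and axes $(\omega(z_0,a),\pm\omega_3)$. By (A.1), for $|\xi|\le N$,
$$\hat x_{z_0}[\xi]=x_{t_0}\big[R(z_0)^{-1}(\xi_1,\xi_2,\pm\xi_3)\big]+O(N^3\delta).$$
Thus $\operatorname{dist}_N(\hat x_{z_0},x_{t(z_0)})\le CN^3\delta$ for every $z_0\in Y$. Since $Y$ is a net, this gives the Hausdorff bound.

Finally, $\nu$ is the law of $x_{t(z)}$ under $\varrho$. Replacing $\varrho$ by the normalized $\hat\varrho$ changes this law by $O(\delta)$ in total variation, on a set of diameter at most $CN^2$. Replacing each $x_{t(z)}$ by the estimate for its cell moves it by at most $CN^3\delta$. This gives the Wasserstein bound. ∎

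### A.5. Proof of Corollary 1

Implied constants may now depend on $N$, $\ell$, $p$, the molecule and the given bounds. Take $K=\lceil n^{1/p}\rceil$ and replace each $\hat x_z$ by $\mathcal A(\hat x_z)^{-1}\hat x_z$. By Step 3 above and (A.1), the resulting law of arrays is within $\delta=n^{-1/2+C/p}$ of $\nu$, in both distances, with probability tending to one.

Choose any compact connected $d$-manifold $\mathcal M'$ without boundary, with a law $\nu'$, that obeys the given bounds and lies within $\delta$ of this estimate. The true pair shows that one exists.

By Lemma 3, the nearest-point projection $\tau':\mathcal M\to\mathcal M'$ is a diffeomorphism. The map $\tau'-\mathrm{id}$ is $O(\delta)$ and is bounded in $C^p$. By interpolation, it is $O(\delta^{1-1/p})$ in $C^1$.

The pull-back of $\nu'$ is within Wasserstein distance $O(\delta)$ of $\nu$, and the difference of their densities is bounded in $C^{p-1}$. Test this difference in charts against a kernel of order $p-1$ and width $h$. This bounds it pointwise by $O(\delta h^{-d-1}+h^{p-1})$, which is $O(\delta^{1-C/p})$ for $h=\delta^{1/(p+d)}$.

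The Dirichlet forms and the $L^2$ inner products, pulled back to $\mathcal M$, therefore agree up to relative error $O(\delta^{1-C/p})$. The min–max principle gives the claim for $\lambda_\ell$. The resolvents differ by the same order as operators on $H^1(\mathcal M)$, and so do the spectral projections at a simple eigenvalue. This gives the claim for $\pm\phi^{(\ell)}$, and integration gives it for $\pm\alpha^{(\ell)}$. ∎

### A.6. Proof of Theorem 2

Constants $c'$ and $C'$ may depend on everything except $n$. We take $\rho_\pm(t,R)=1\pm g(t)$, where $g$ is chosen to match many moments.

For $a\in\mathbb N^3$, let $\mu_a(t)=\langle f,\Phi_t^a\rangle$ be the corresponding geometric moment of $x_t$. Assign it the weight $|a|+1$. There are $j(j+1)/2$ moments of weight $j$. For any $h\in(0,1]$, the number of products of total weight at most $J$ is therefore at most
$$e^{hJ}\prod_{j\ge1}(1-e^{-hj})^{-j(j+1)/2}\le\exp(hJ+Ch^{-3}).$$
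For $h=J^{-1/4}$ this is $\exp(CJ^{3/4})$. We take $J=\lceil\log n\rceil$.

Place more than this number of disjoint smooth bumps on $M$, of height $1$ and width $\varpi=\exp(-C'J^{3/4})$. Some linear combination of them, with largest coefficient $1$ in absolute value, is orthogonal to all these products, including the constant $1$. Let $g$ be this combination multiplied by $\varpi^{p+1}$. Then
$$\|g\|_{C^p}\le C'\varpi,\qquad \operatorname{Lip}(g)\le C'\varpi^p,\qquad \int g^2\ge c'\varpi^{2p+2+d}.$$

Assumption 3 implies $|t-t'|\le C\operatorname{dist}_N(x_t,x_{t'})$. Using $g$ as a test function, we find that the Wasserstein distance between the laws $\nu_\pm$ is at least $c'\varpi^{p+d+2}$.

It remains to show that the data cannot distinguish them. Fix $R$ and $H$. For $w\in\mathbb C$, let $X(t,w)$ be the sequence, indexed like the real coordinates, with entries
$$wH[k]\langle f,\cos(w\xi\cdot\Phi_t)\rangle\quad\text{and}\quad-wH[k]\langle f,\sin(w\xi\cdot\Phi_t)\rangle,\qquad \xi=R^{-1}(k,0).$$
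At $w=1$ this is the mean of the observed image. By the bound on $H$, it is an entire function with values in $\ell^2$, of norm at most $C'$ for $|w|\le3$. Its coefficient of $w^j$ is a linear combination of the moments of weight $j$.

With the bilinear dot product, define
$$\Xi(t,w)=\exp\big(\sigma^{-2}(X\cdot y-\tfrac12X\cdot X)\big).$$
At $w=1$ this is the likelihood ratio against pure noise. As an element of $L^2$ of the noise law, it is entire in $w$, with norm $\exp(\|X\|^2/2\sigma^2)\le C'$ for $|w|\le3$.

The coefficient of $w^j$ in $\Xi$ is a linear combination of products of total weight $j$, with coefficients independent of $t$. So $\int\Xi(t,w)g(t)\,dt$ vanishes to order at least $J$ at $w=0$. By the Schwarz lemma, its norm at $w=1$ is at most $C'3^{-J}$.

The pair $(R,H)$ has the same law under both densities and is independent of $t$. The two laws of the whole sample, poses included, are therefore within $C'n3^{-J}=o(1)$ in total variation. An estimator with error below half the distance between $\nu_+$ and $\nu_-$ would distinguish them. So this accuracy fails with probability at least $1/2-o(1)$ under one of the two densities. ∎

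### A.7. Proof of Theorem 3

Constants may now depend on the molecule. Write $\varsigma=(t,\omega)$ for a point of $\Sigma=M\times S^2$, which has dimension $d'=d+2$. The template bound is immediate for measures. It holds almost surely for $\chi W$, because white noise on $\mathbb R^3$ is locally in $H^{-2}$.

It suffices to verify Assumption 4 and the following condition:

$(\ast)$ For every unit tangent vector $e$ of $\Sigma$, some derivative $\partial_e x_t[j\omega]$ is nonzero.

Indeed, by compactness, $(\ast)$ makes $S$ an immersion for some $q$. It is then injective on pairs at distance below some fixed $h>0$. Since $x_t[0]$ is constant, (9) with a large $K$ shows that frequencies up to $K$ separate all other pairs. An injective immersion of a compact manifold is bi-Lipschitz, which is Assumption 3.

We use the normalized Fejér kernel
$$F_K(y)=\sum_{|j|<K}a_je^{-ijy},\qquad a_j=(K-|j|)/K^2.$$
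It satisfies $F_K(0)=1$ and $-F_K''(0)\ge cK^2$. For $|y|\le2$ we have $0\le F_K(y)\le\min\{1,C(Ky)^{-2}\}$. By Parseval's identity, $\int_{-\pi}^{\pi}|F_K^{(j)}|^2\le CK^{2j-1}$ for $j\le3$.

**Part (a).** Put $h_\varsigma(v)=\omega\cdot\Phi_t(v)$. By the compactness argument just used, the values of $h_\varsigma$ at finitely many points of $\Omega$ already embed $\Sigma$. The function $h_\varsigma-h_{\varsigma'}$ is $C|\varsigma-\varsigma'|$-Lipschitz in $v$. So there are small closed balls $O_i\subset\Omega$ around these points such that, for every pair $\varsigma,\varsigma'$, some $i$ satisfies
$$|h_\varsigma-h_{\varsigma'}|\ge c|\varsigma-\varsigma'|\quad\text{on }O_i. \tag{A.11}$$

Choose smooth functions $\chi_i$ supported in $O_i$, with $\chi\chi_i\ge0$ and $\int\chi\chi_i=1$. Define the matched filters
$$\Gamma_i(\varsigma,\varsigma')=\sum_{|j|<K}a_j\,x_t[j\omega]\,\langle W,\chi_ie^{ijh_{\varsigma'}}\rangle .$$
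Their means are
$$\mathbb E\,\Gamma_i(\varsigma,\varsigma')=\int\chi\chi_i\,F_K(h_\varsigma-h_{\varsigma'})\,dv. \tag{A.12}$$

The fluctuation $\Gamma_i-\mathbb E\Gamma_i$ is the sum of a single and a double Wiener integral, with kernels
$$\chi_i(v')\int F_K\big(h_\varsigma(v)-h_{\varsigma'}(v')\big)\,df_0(v)\qquad\text{and}\qquad\chi(v)\chi_i(v')F_K\big(h_\varsigma(v)-h_{\varsigma'}(v')\big).$$
The gradient of $h_{\varsigma'}$ is bounded away from zero on $O_i$. So $h_{\varsigma'}$ pushes $\chi_i^2\,dv'$ forward to a bounded density, and both kernels have $L^2$ norm at most $CK^{-1/2}$. The same holds for their derivatives in $(\varsigma,\varsigma')$ of order $j\le3$, after division by $K^j$.

Let $X$ be such a scaled derivative of the fluctuation, of order at most $2$. On a Wiener chaos of fixed order, all $L^b$ norms with $b<\infty$ are comparable [25, Theorem 5.10]. Sobolev's inequality on balls of radius $1/K$ therefore gives, for $b>2d'$,
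$$\mathbb E\sup|X|^b\le C_bK^{2d'}\int_{\Sigma\times\Sigma}\mathbb E\big(|X|^b+K^{-b}|\nabla X|^b\big)\le C_bK^{2d'-b/2}.$$
Take $b$ large and apply the Borel–Cantelli lemma. Almost surely, $\sup|X|\le K^{-1/3}$ for all large $K$.

Set $g_i=\Gamma_i(\cdot,\varsigma_0)/(1+K^{-1/3})$. Its coefficients are $O(K^2)$, it is bounded by $1$, and $g_i(\varsigma_0)\ge1-2K^{-1/3}$. By (A.11) and (A.12),
$$\min_i|g_i(\varsigma)|\le\min\big\{1,C(K|\varsigma-\varsigma_0|)^{-2}\big\}+K^{-1/3}\le C(K|\varsigma-\varsigma_0|)^{-1/4}.$$
This proves Assumption 4.

For $(\ast)$, differentiate (A.12) along $e$ once in each argument, at $\varsigma=\varsigma'$. The result is $-F_K''(0)\int\chi\chi_i(\partial_eh_\varsigma)^2$. By (A.11), it is at least $cK^2$ for some $i$. The fluctuation contributes at most $K^{5/3}$. So this derivative of $\Gamma_i$ is nonzero, which forces some $\partial_ex_t[j\omega]\ne0$.

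**Part (b).** Call $h_i(\varsigma)=\omega\cdot\Phi_t(v_i)$ the *height* of atom $i$. We claim that almost every perturbation has the following three properties.

1. At every $\varsigma$, at most $2d'$ atoms share their height with another atom.
2. The heights of any $4d'+1$ atoms define an immersion of $\Sigma$.
3. If $\varsigma\ne\varsigma'$, then among any $4d'+1$ atoms, one has a height at $\varsigma$ that no atom has at $\varsigma'$.

A failure gives one equation for each atom $i$ in a set $I$. The equations have the form $h_i(\varsigma)=h_{k(i)}(\varsigma)$ with $k(i)\ne i$, or $\partial_eh_i=0$, or $h_i(\varsigma)=h_{k(i)}(\varsigma')$, respectively.

Each equation is affine in the perturbation, involves at most two atoms, and depends nontrivially on atom $i$. The system therefore has rank at least $|I|/2$. This exceeds $d'$ in the first case and $2d'$ in the other two. The auxiliary variables $\varsigma$, $e$ and $(\varsigma,\varsigma')$ range over manifolds of dimension $d'$, $2d'-1$ and $2d'$. So the bad perturbations lie in countably many smooth images of manifolds of smaller dimension. They form a null set, which proves the claim.

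Now fix $\varsigma_0$. We have $J\ge6d'+1$. By property 1 and compactness, there is a set $I$ of $4d'+1$ atoms whose heights at $\varsigma_0$ are at distance at least $c$ from all other heights. For $i\in I$, define the filter
$$g_i(\varsigma)=c_i^{-1}\sum_{k=1}^Jc_k\,F_K\big(h_k(\varsigma)-h_i(\varsigma_0)\big).$$
It has the form required by Assumption 4, and both its coefficients and its values are bounded.

In a small neighborhood of $\varsigma_0$ of fixed radius, $g_i=F_K(h_i(\varsigma)-h_i(\varsigma_0))+O(K^{-2})$. By property 2, one of these arguments is at least $c|\varsigma-\varsigma_0|$ in absolute value. Outside this neighborhood, property 3 and compactness show that some $g_i$ is $O(K^{-2})$. After one filter is divided by $1+1/K$, the product satisfies (9).

Finally, suppose that $(\ast)$ fails for some $e$. Then the atomic measure $\sum_kc_k(\partial_eh_k)\delta_{h_k}$ on $\mathbb R/2\pi\mathbb Z$ has vanishing Fourier coefficients at all $j\ne0$, so it is zero. Hence $\partial_eh_i=0$ for every atom whose height is not shared. This contradicts properties 1 and 2. ∎
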